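# A Short Proof of Tractability for Robust Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a Markov decision process are uncertain, a cautious decision maker may judge a policy by a weighted average of the percentiles of its value. Chen and Bowling showed that this objective can be optimized in polynomial time if the weights have a non-increasing, piecewise Lipschitz density. Their result allows arbitrary reward uncertainty, and arbitrary transition uncertainty when the horizon is fixed. We give a short, self-contained proof that uses no game, no equilibrium and no concentration inequality. One argument covers both kinds of uncertainty, requires no smoothness of the density, and improves the original guarantee for $k$-of-$N$ measures. The measure affects the running time only through the mass it places near zero, and we show that this dependence cannot be removed.

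## 1 Introduction

A Markov decision process (MDP) estimated from data is only one of many models that could have produced the data. A policy that does well on average over these models can still do badly on many of them. In a medical application, for instance, we may want to give extra weight to the patients whom a treatment policy serves worst.

Chen and Bowling [4] formalized this preference with percentile measures. Their main result (Theorem 3 in [4]) is that measures with non-increasing, piecewise Lipschitz densities are tractable, given only the ability to sample MDPs. They also give an explicit bound (Theorem 2 in [4]) for a subclass, the $k$-of-$N$ measures. Their analysis builds an extensive-form game and appeals to convergence theorems for solvers of such games.

In this paper we prove both results directly. The algorithm is theirs, with general weights on the ranks: sample a batch of MDPs, sort it by the value of the current policy, pick one member with a bias toward the bottom, and update regrets on that member. The analysis has three steps:

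1. The policies have small regret on any sequence of MDPs.
2. A batch sorted against the current policy is, for any competitor, at least as favorable as a batch sorted against that competitor.
3. Ranks in a batch approximate percentiles.

Each step takes a few lines. The only outside facts used are the Cauchy–Schwarz, Jensen and Markov inequalities.

We also settle an ambiguity in the original statement. If the density may jump between its pieces, then the polynomial must be allowed to depend on the size of the jumps. Our bound does so, and we prove that every sampling algorithm must.

## 2 Background

We first fix the model and state the results to be proved. We then review earlier arguments and identify what we take from them.

### 2.1 Uncertain MDPs and Percentile Measures

An **MDP** $\mathcal M$ has finite state and action sets $S$ and $A$, an initial distribution, transition probabilities, and rewards with $|R(s,a)|\le\Delta/2$. An episode consists of $H$ decisions. A **policy** may randomize and may depend on all past states and actions, but it does not observe rewards. With $B=H\Delta$, the expected total reward $V^\pi_{\mathcal M}$ of a policy $\pi$ lies in $[-B/2,B/2]$.

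The MDP is drawn from an arbitrary distribution, which we can sample. There are two cases:

- **(i) Reward uncertainty.** Only the rewards are random.
- **(ii) General uncertainty.** All parameters are random.

Let $F_\pi$ be the distribution function of $V^\pi_{\mathcal M}$, and let $y_\pi(\eta)=\min\{z:F_\pi(z)\ge\eta\}$ be its quantile function.¹ A **percentile measure** is a probability measure $\mu$ on $[0,1]$, here always absolutely continuous. Its objective is

$$J_\mu(\pi)=\int y_\pi(\eta)\,d\mu(\eta).$$

For non-increasing densities these are, up to sign, Acerbi's spectral risk measures [1]. The **$k$-of-$N$ measure** is the law of a uniformly chosen one of the $k$ smallest among $N$ independent uniform points in $[0,1]$.

A policy is **$\epsilon$-optimal** for an objective if it is within $\epsilon$ of the supremum over all policies. We assume $0<\epsilon\le B$, since for larger $\epsilon$ every policy qualifies. Running times count arithmetic operations and calls to the sampler.

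### 2.2 The Tractability Theorems

Our algorithm's policies depend on the history only through an **information set** $I\in\mathcal I$. In case (i) this is the current timestep and state, so $|\mathcal I|=H|S|$. In case (ii) it is the whole history, so $|\mathcal I|=\sum_{h=1}^H|S|^h|A|^{h-1}$, which is polynomial for fixed $H$. The two results of [4] are as follows.

**$k$-of-$N$ Measures.** Stop the algorithm CFR-BR at a uniformly random one of its first

$$T=\Big(1+\frac2{\sqrt p}\Big)^2\,\frac{16B^2|\mathcal I|^2|A|}{p^2\epsilon^2}\tag{1}$$

iterations. With probability at least $1-p$, its current policy is $\epsilon$-optimal for the $k$-of-$N$ measure. The time is $O\big(B^2|\mathcal I|^3|A|^3N\log N/(p^3\epsilon^2)\big)$.

**Non-Increasing Measures.** Suppose $\mu$ has a non-increasing density that is $L$-Lipschitz on each of $m$ pieces. Then an $\epsilon$-optimal policy can be found with probability at least $1-p$, in time polynomial in $|S|,|A|,\Delta,L,m,1/\epsilon$ and $1/p$. In case (i) the time is also polynomial in $H$, and in case (ii) $H$ is fixed.

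### 2.3 Earlier Arguments

**Extensive-Form Games.** Chen and Bowling identify robust policies with equilibrium strategies of a game whose adversary can have infinitely many information sets. They apply two theorems on CFR-BR [7], which build on counterfactual regret minimization [16] and its sampled form [10]. Case (i) requires a further theorem on imperfect recall [9]. We use none of these results. This comparison is with the main text of [4]. We were unable to consult the part of its supplement that treats general densities, and we claim no priority for the use of general rank weights.

**Performance Differences.** The closest argument, and the simplest earlier one we know, is due to Mohammedalamen et al. [13]. They treat $k$-of-$N$ measures in discounted MDPs with reward uncertainty. They combine the performance difference lemma [8] with a regret bound at each state, in the manner of [5]. They then apply the Azuma–Hoeffding inequality to obtain guarantees for the best iterate and for a random one.

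We keep their first step, in a form that also covers uncertain transitions. The martingale argument is unnecessary, because an online-to-batch conversion (see [3]) in expectation already improves on (1).

**Sorted Minibatches.** Levy et al. [11] and Mehta et al. [12] minimize risk measures of convex losses by running subgradient methods on a minibatch objective and bounding its bias. Our Lemma 2 is the variance calculation behind the consistency bound in [12], with concavity replacing a bound on the density. Applying these methods to MDPs would also require a convex parametrization of policies, projections onto it, and a convergence theorem. Our proof needs none of the three.

## 3 Regret Matching

We begin with an arbitrary sequence of MDPs. The two kinds of uncertainty share one property, familiar from the sequence form of a game [15]. For every policy $\sigma$,

$$\mathbb P[\sigma\text{ reaches }I\text{ and plays }a\text{ in }\mathcal M]=x_\sigma(I,a)\,c_{\mathcal M}(I),\tag{2}$$

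with both factors in $[0,1]$. In case (i) the left side does not depend on $\mathcal M$, so we take $c_{\mathcal M}=1$. In case (ii), $x_\sigma$ is the product of the action probabilities along $(I,a)$, and $c_{\mathcal M}$ is the product of the initial and transition probabilities along $I$.

Put $D=H$ in case (i) and $D=|\mathcal I|$ in case (ii). The entries of $x_\sigma$ sum to at most $D$, so $\|x_\sigma\|\le\sqrt D$ in the Euclidean norm.

Let $\pi$ be a policy on information sets. Write $Q(I,a)$ for the expected remaining reward in $\mathcal M$ from playing $a$ at $I$ and then following $\pi$, and put $v(I)=\sum_a\pi(a|I)Q(I,a)$. The **regret vector** of $\pi$ in $\mathcal M$ is

$$r(I,a)=c_{\mathcal M}(I)\,\big(Q(I,a)-v(I)\big).$$

It satisfies $|r(I,a)|\le B$ and $\sum_a\pi(a|I)\,r(I,a)=0$.

**Regret matching** [6, 16] starts from $Z_0=0$. At iteration $t$ it takes $\pi_t(\cdot|I)$ proportional to the positive part $Z_{t-1}^+(I,\cdot)$, or uniform if that part is zero. It then receives an MDP $\mathcal M_t$ and sets $Z_t=Z_{t-1}+r_t$, where $r_t$ is the regret vector of $\pi_t$ in $\mathcal M_t$.

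The following proof joins the telescoping sum of [8] to Blackwell's potential argument [2]. As in the perceptron bound [14], it handles all coordinates at once.

**Lemma 1.** *For every sequence $\mathcal M_1,\dots,\mathcal M_T$ and every policy $\sigma$,*

$$\sum_{t=1}^T\big(V^\sigma_{\mathcal M_t}-V^{\pi_t}_{\mathcal M_t}\big)\le B\sqrt{D|\mathcal I||A|T}.$$

*Proof.* Fix $\pi$ and $\mathcal M$, and let $I_1,a_1,\dots,I_H,a_H$ be an episode of $\sigma$ in $\mathcal M$, with states $s_h$. Setting $v(I_{H+1})=0$, we have $\mathbb E\,Q(I_h,a_h)=\mathbb E[R(s_h,a_h)+v(I_{h+1})]$. By (2) and telescoping,

$$\langle x_\sigma,r\rangle=\mathbb E\sum_{h=1}^H\big(R(s_h,a_h)+v(I_{h+1})-v(I_h)\big)=V^\sigma_{\mathcal M}-V^\pi_{\mathcal M}.$$

So the sum in the lemma equals $\langle x_\sigma,Z_T\rangle\le\langle x_\sigma,Z_T^+\rangle\le\sqrt D\,\|Z_T^+\|$.

Each $Z_{t-1}^+(I,\cdot)$ is a multiple of $\pi_t(\cdot|I)$, so $Z_{t-1}^+$ is orthogonal to $r_t$. Since $Z_t\le Z_{t-1}^++r_t$ in every coordinate,

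$$\|Z_t^+\|^2\le\|Z_{t-1}^++r_t\|^2=\|Z_{t-1}^+\|^2+\|r_t\|^2.$$

Hence $\|Z_T^+\|^2\le TB^2|\mathcal I||A|$. $\square$

The competitor $\sigma$ may depend on the whole history, even in case (i). We therefore need no separate argument that Markov policies suffice there.

## 4 Rank Objectives

Fix weights $w_1\ge\dots\ge w_N\ge0$ that sum to one. Let $V^\pi_{(1)}\le\dots\le V^\pi_{(N)}$ be the sorted values of $\pi$ on $N$ independently sampled MDPs. The **rank objective** is

$$J_w(\pi)=\mathbb E\sum_{i=1}^Nw_iV^\pi_{(i)}.$$

### 4.1 Optimizing Rank Objectives

**Algorithm.** Run regret matching for $T$ iterations. At iteration $t$, sample $N$ fresh MDPs and sort them by increasing value of $\pi_t$, breaking ties by order of sampling. Let $\mathcal M_t$ be the $i$th of them with probability $w_i$. Return $\pi_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,T\}$.

**Theorem 1.** *Let $p\in(0,1]$ and $T\ge B^2D|\mathcal I||A|/(p\epsilon)^2$. With probability at least $1-p$, the returned policy is $\epsilon$-optimal for $J_w$. For the smallest such integer $T$, the time is*

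$$O\left(\frac{B^2|\mathcal I|^3|A|^2\,N\log 2N}{p^2\epsilon^2}\right).$$

*Proof.* Fix a policy $\sigma$ and condition on the iterations before $t$, which determine $\pi_t$. Then

$$\mathbb E\big[V^{\pi_t}_{\mathcal M_t}\,\big|\,\text{past}\big]=J_w(\pi_t),\qquad \mathbb E\big[V^{\sigma}_{\mathcal M_t}\,\big|\,\text{past}\big]\ge J_w(\sigma).\tag{3}$$

The equality is the definition of $J_w$. For the inequality, note that among all orderings of a batch, the weighted sum of $\sigma$'s values is smallest when those values increase. Indeed, the weights are non-increasing, so exchanging an out-of-order pair never raises the sum.

Take expectations in Lemma 1, apply (3), divide by $T$, and take the supremum over $\sigma$:

$$\mathbb E\Big[\sup_\sigma J_w(\sigma)-J_w(\pi_\tau)\Big]\le B\sqrt{D|\mathcal I||A|/T}\le p\epsilon.$$

The quantity in brackets is nonnegative. By Markov's inequality, it exceeds $\epsilon$ with probability at most $p$.

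It remains to count operations. Sorting costs $O(N\log2N)$ per iteration. In case (ii), a value or a regret vector is found by traversing the history tree in time $O(|\mathcal I||A|)$. In case (i), one forward pass gives $x_{\pi_t}$ and one backward pass gives $r_t$, each in time $O(|S||\mathcal I||A|)$. Each of the $N$ values is then an inner product of $x_{\pi_t}$ with the rewards, costing $O(|\mathcal I||A|)$. In both cases an iteration costs $O\big((|\mathcal I|/D)\,|\mathcal I||A|\,N\log2N\big)$, and multiplying by $T$ gives the bound. $\square$

### 4.2 $k$-of-$N$ Measures

The $k$-of-$N$ theorem is the special case $w_1=\dots=w_k=1/k$. To see this, we check that the objective and the algorithm agree with those of [4].

**The Objective.** The function $y_\pi$ is non-decreasing, and it maps a uniform point of $[0,1]$ to a variable distributed as $V^\pi_{\mathcal M}$. It therefore maps the $i$th smallest of $N$ uniform points to a variable distributed as $V^\pi_{(i)}$. Averaging over $i\le k$ shows that $J_w$ is exactly the $k$-of-$N$ objective.

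**The Algorithm.** CFR-BR picks one of the $k$ worst sampled MDPs uniformly and applies regret matching to its counterfactual regrets. In case (ii) these regrets are $r_t$. In case (i) they are $r_t(I,\cdot)$ times a constant that depends only on $I$: the sum, over histories in $I$, of the products of their initial and transition probabilities. A positive constant does not change regret matching, and a zero constant means that no policy reaches $I$.

Theorem 1 thus applies to CFR-BR itself. Since $D\le|\mathcal I|$, it covers the value of $T$ in (1), which exceeds our threshold by a factor of at least $64/p$. Our time bound is smaller than the original by a factor of order $|A|/p$.

## 5 Non-Increasing Measures

Now let $\mu$ have any non-increasing density $g$, and put $\Phi(u)=\mu([0,u])$. We give each rank the mass of its share of the unit interval:²

$$w_i=\Phi(i/N)-\Phi((i-1)/N).\tag{4}$$

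These weights are non-increasing. In effect, the algorithm draws $\eta$ from $\mu$ and updates on the MDP of rank $\lceil N\eta\rceil$.

**Lemma 2.** *For every policy $\pi$, $\;|J_w(\pi)-J_\mu(\pi)|\le B\,\Phi\big(1/(2\sqrt N)\big)$.*

*Proof.* Draw $\eta$ from $\mu$, independently of the batch. The variables $X=y_\pi(\eta)$ and $Y=V^\pi_{(\lceil N\eta\rceil)}$ have means $J_\mu(\pi)$ and $J_w(\pi)$.

Fix $z$, let $u=F_\pi(z)$, and let $\hat u$ be the fraction of the batch with value at most $z$. Then $X\le z$ exactly when $\eta\le u$, and $Y\le z$ exactly when $\eta\le\hat u$. Therefore

$$\big|\mathbb P[X\le z]-\mathbb P[Y\le z]\big|\le\mathbb E\,|\Phi(u)-\Phi(\hat u)|\le\mathbb E\,\Phi(|u-\hat u|)\le\Phi\big(\mathbb E|u-\hat u|\big).$$

The second inequality holds because sliding an interval left to $0$ cannot decrease its mass. The third holds because $\Phi$ is concave. Since $\hat u$ has mean $u$ and variance $u(1-u)/N$, we have $\mathbb E|u-\hat u|\le1/(2\sqrt N)$. Integrating over $z\in[-B/2,B/2]$ bounds $|\mathbb EX-\mathbb EY|$ as claimed. $\square$

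**Theorem 2.** *Let $\mu$ have a non-increasing density $g$, and choose $\delta\in(0,1]$ with $\Phi(\delta)\le\epsilon/(4B)$. Run the algorithm with the weights (4) and*

$$N=\Big\lceil\frac1{4\delta^2}\Big\rceil,\qquad T=\Big\lceil\frac{4B^2D|\mathcal I||A|}{p^2\epsilon^2}\Big\rceil.$$

*With probability at least $1-p$, it returns an $\epsilon$-optimal policy for $J_\mu$. If $g\le G$ on $(0,1)$, we may take $\delta=\epsilon/(4BG)$, and the time is*

$$O\left(\frac{B^4G^2|\mathcal I|^3|A|^2}{p^2\epsilon^4}\,\log\frac{2BG}{\epsilon}\right).\tag{5}$$

*Proof.* By Theorem 1, the returned policy is $\epsilon/2$-optimal for $J_w$ with probability at least $1-p$. By Lemma 2, $J_w$ and $J_\mu$ differ by at most $\epsilon/4$ on every policy, so the returned policy is then $\epsilon$-optimal for $J_\mu$. For the last claim, use $\Phi(\delta)\le G\delta$ and substitute $N=\lceil4B^2G^2/\epsilon^2\rceil$ in Theorem 1. $\square$

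**Piecewise Lipschitz Densities.** Suppose $g$ is $L$-Lipschitz on each of $m$ pieces, and let $K$ be the total size of its jumps. Since $g$ is non-increasing and integrates to one, its left limit at $1$ is at most one. We may therefore take

$$G=1+L+K.$$

With $B=H\Delta$ and the values of $|\mathcal I|$ from Section 2.2, the bound (5) gives the main theorem of [4] in both cases. If the pieces join continuously, then $K=0$ and a single polynomial, independent of $m$, serves for all $\mu$. If there are jumps, then $K$ is a constant of the given measure and enters polynomially.

One could read the original statement as promising a single polynomial however large the jumps are. A standard two-point argument shows that this reading is false under sampling access. (Sharper lower bounds for Conditional Value-at-Risk in convex optimization appear in [11].)

**Proposition 1.** *Suppose $\Phi(\delta)>2\epsilon$. Consider an algorithm that draws at most $n$ MDPs and, for every distribution of MDPs, returns an $\epsilon$-optimal policy with probability at least $3/4$. Then $n\ge1/(2\delta)$, even for one state, two actions, $H=1$ and $\Delta=2$.*

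*Proof.* For $j\in\{1,2\}$, let action $j$ pay $-1$ with probability $\delta$, with all rewards otherwise zero. Under distribution $j$, a policy that plays $j$ with probability $q_j$ has objective $-q_j\Phi(\delta)$, and the optimum is zero. Since $q_1+q_2=1$, no policy is $\epsilon$-optimal under both distributions.

With probability $(1-\delta)^n\ge1-n\delta$, all $n$ samples are identically zero. Given this event, the output has the same law under both distributions. Under one of them the algorithm therefore fails with probability at least $(1-n\delta)/2$, and this must be at most $1/4$. $\square$

The uniform measure on $[0,\delta]$ has $m=2$, $L=0$ and $\Phi(\delta)=1$. Taking $\epsilon=p=1/4$ and letting $\delta\to0$ shows that no bound can ignore the jumps.

## 6 Conclusion

The tractability of non-increasing percentile measures follows from a regret bound, a rearrangement of a sorted batch, and the variance of a binomial. The structure of the MDP enters only through Lemma 1 and the cost of evaluating policies. Monotonicity of the weights gives inequality (3), which converts small regret into robustness. The Lipschitz condition serves only to limit the mass near zero, and Theorem 2 and Proposition 1 show that this mass governs the number of samples needed.

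## Footnotes

¹ Percentiles are counted from the worst outcome, as in the examples and the $k$-of-$N$ construction of [4]. The constraint in equation (4) of that paper, read literally, counts them from the best. We take $H$ to be the number of decisions, as the bounds in [4] do.

² We assume that $\Phi$ can be evaluated or that $\mu\,$ can be sampled. If $g\le G$, values of $g$ also suffice. For $n=\lceil4BG/\epsilon\rceil$, the step function $g(\lceil n\eta\rceil/n)$ lies below $g$ and has mass at least $1-G/n$. Its normalization is a non-increasing density bounded by $2G$, within total variation distance $G/n$ of $\mu$. Using it changes every policy's objective by at most $\epsilon/4$, so it is enough to apply Theorem 2 to it with accuracy $\epsilon/2$.
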